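# The Optimal Privacy–Utility Tradeoff of Ranking Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ranking differential privacy (Xu, Sun and Cheng, 2023) hides the position of any one item in a ranking of $m$ items. Moving one item can shift every rank, and existing mechanisms pay heavily for this shift. We show that it is essentially free. First, one random scoring rule turns every differentially private mechanism on score vectors into a ranking-private mechanism, with a constant-factor loss in the privacy parameter. Second, the minimax fraction of misordered pairs in a synthetic ranking is of order $\min\{e^{-\epsilon/2},me^{-\epsilon}\}$ for all $m$ and $\epsilon$, whereas the Mallows mechanism has error of order $1/\epsilon$ for $1\le\epsilon\le m$. Third, we determine the tradeoff exactly as $m\to\infty$: the attainable joint distributions of true and synthetic ranks are those of an $\epsilon$-locally private channel acting on a single number. Finally, for $\epsilon\le1$, the noninteractive minimax squared error for estimating every pairwise preference of an arbitrary population from $n$ users is of order
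$$\min\Big\{1,\ \frac{\log^2(2+m\epsilon^2)}{n(\epsilon^4+\epsilon^2/m)}\Big\}.$$

## 1 Introduction

Recommender systems, surveys and the training of language models all rely on ranked lists supplied by people. Where a person places a single item, such as a candidate or a medical product, can be sensitive. One would like to hide that placement and still learn from the list.

Differential privacy (DP; Dwork et al., 2006) makes such a requirement precise. Xu, Sun and Cheng (2023) introduced $\epsilon$-ranking DP, under which two rankings must be hard to distinguish if they differ by moving one item. They showed that a Mallows distribution centered at the true ranking meets this requirement, compared it with Laplace noise on the ranks, and studied learning from its output. Their learning bounds have effective sample size $n\epsilon^2/m^2$. This leaves open how accurate a private synthetic ranking can be, and whether learning must pay polynomially for the length of the list.

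In the literature, Chen et al. (2026) use the same neighbor relation. Because full rankings have high sensitivity, they release only a top set, through an exponential mechanism. Work on private rank aggregation protects a different unit, either a whole ranking (Alabi et al., 2022; Hillebrand et al., 2025) or individual comparisons (Xu, Sun and Cheng, 2025). The closest techniques come from other problems. Andersson et al. (2026) absorb an insertion into a data stream by using buckets of random length. They obtain $(\epsilon,\delta)$-DP, with buckets that grow logarithmically in $1/\delta$ and in the stream length. Gravin, Sun and Tang (2022) construct random increasing sequences whose law changes little in total variation when an entry is deleted, using a range of tower size. Our scoring rule is in the spirit of both constructions, but it gives pure privacy with small scores.

In this paper, we compare ranking DP with ordinary DP for a vector of $m$ numerical scores. Every ranking-private mechanism is private on scores, because changing one score moves one item. The converse is the difficult direction. Ranks cannot serve as scores, since one move can change all of them. Even after rounding the ranks to $B$ levels, one move can change $B$ of them. We prove two converses, one for every $m$ with a constant loss, and one for large $m$ with no loss.

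Our contributions are the following.

1. Any $\eta$-DP mechanism on integer scores becomes $\min\{16\eta,\eta+\log3\}$-ranking private when it is applied to suitable random monotone scores (Theorem 1).
2. We find the minimax Kendall error of a synthetic ranking, up to absolute constants, for all $m$ and $\epsilon$ (Theorem 2). For small $\alpha\ge1/m$, error $\alpha$ needs a budget of $2\log(1/\alpha)+O(1)$. The Mallows mechanism needs a budget of order $1/\alpha$.
3. We characterize all limiting joint distributions of true and synthetic ranks (Theorem 3). This gives the exact limiting optimum for Kendall's tau, Spearman's rho and top-set recall, among other criteria.
4. We find the minimax rate for pairwise preferences, including its logarithmic factor (Theorem 4). It has a phase transition at $\epsilon=m^{-1/2}$. For fixed $\epsilon$ and accuracy, order $\log^2m$ users are necessary and sufficient, compared with order $m^2$ when the whole ranking is protected.

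Section 2 gives the definitions. Section 3 presents the reduction and compares it with the Mallows mechanism. Section 4 treats long rankings, Section 5 treats preference estimation, and Section 6 summarizes. All proofs are in the Supplementary Materials.

### 1.1 Notation

We write $[m]=\{1,\dots,m\}$ and $\mathbb N_0=\{0,1,\dots\}$, and assume $m\ge2$. The letters $c,C$ denote positive absolute constants, and $a\asymp b$ means $cb\le a\le Cb$. The Laplace distribution with scale $b$ is $\mathrm{Lap}(b)$. Convolution is denoted by $*$.

## 2 Preliminaries

### 2.1 Differential Privacy

Given a symmetric neighbor relation on its inputs, a mechanism $\mathcal M$ is $(\epsilon,\delta)$-private if
$$\mathbb P(\mathcal M(x)\in A)\le e^\epsilon\,\mathbb P(\mathcal M(x')\in A)+\delta$$
for all neighbors $x,x'$ and all events $A$. We omit $\delta$ when it is zero. A mechanism on vectors is called *$\eta$-DP* if it is $\eta$-private when neighbors are vectors that differ in one coordinate.

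We use three standard facts. Post-processing preserves privacy, and privacy parameters add under composition. Adding independent $\mathrm{Lap}(\Delta/\epsilon)$ noise to the coordinates of a statistic with $\ell_1$-sensitivity $\Delta$ is $\epsilon$-private.

### 2.2 Ranking Data and the Mallows Mechanism

A ranking is a bijection $\phi:[m]\to[m]$, where $\phi(i)$ is the rank of item $i$. For $x\in\mathbb R^m$, let $\mathrm{rk}(x)$ rank the items by increasing $x_i$, breaking ties by index.

**Definition 1** (Xu, Sun and Cheng, 2023). Two rankings are *neighbors* if, for some item $k$, they order all items other than $k$ identically. A mechanism satisfies *$(\epsilon,\delta)$-ranking DP* if it is $(\epsilon,\delta)$-private for this relation.

As in Chen et al. (2026), the item $k$ need not be unique, so an adjacent swap counts as a move.

Let $K(\phi,\sigma)$ be the fraction of the $\binom m2$ pairs that $\phi$ and $\sigma$ order differently. The minimax Kendall error is
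$$R_m(\epsilon)=\inf_{\mathcal M}\max_\phi\mathbb E\,K(\phi,\mathcal M(\phi)),$$
where $\mathcal M$ ranges over $\epsilon$-ranking DP mechanisms that output a ranking.

The Mallows mechanism $\mathcal A_\epsilon$ weights each output by a factor $e^{-\epsilon/(m-1)}$ per discordant pair. Its number of discordant pairs is a sum, over $t=2,\dots,m$, of geometric variables with this ratio truncated to $\{0,\dots,t-1\}$. For $1\le\epsilon\le m$, the $t$-th variable has mean of order $\min\{t,m/\epsilon\}$. Hence
$$\mathbb E\,K(\phi,\mathcal A_\epsilon(\phi))\asymp1/\epsilon\qquad(1\le\epsilon\le m).\tag{1}$$
For small $\epsilon$, the $t$-th mean is $(t-1)/2-\epsilon(t^2-1)/(12(m-1))+O(\epsilon^2t)$. The error therefore tends to $1/2-\epsilon/18+O(\epsilon^2)$ as $m\to\infty$.

## 3 Reducing Ranking Differential Privacy to Differential Privacy

### 3.1 Privacy-Preserving Scores

We score the items by a lazy random walk with heavy-tailed steps. Let $\nu(g)=g^{-4}/\zeta(4)$ for integers $g\ge1$. The first two moments of $\nu$ are less than 2. For $0<p<1$, put $\nu_p(0)=1-p$ and $\nu_p(g)=p\,\nu(g)$ for $g\ge1$.

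> **Algorithm 1: Random scores**
>
> **Input:** a ranking $\phi$, a parameter $p$, and a mechanism $\mathcal Q$ on $\mathbb N_0^m$.
>
> 1. Draw $G_1,\dots,G_m$ independently from $\nu_p$, and set $S_r=G_1+\dots+G_r$.
> 2. Give item $i$ the score $X_i=S_{\phi(i)}$.
>
> **Output:** $\mathcal Q(X)$.

The scores never reverse a pair. Two items whose ranks differ by $d$ are tied with probability $(1-p)^d$.

**Theorem 1.** *Let $\mathcal Q$ be any $\eta$-DP mechanism on $\mathbb N_0^m$, and let $0<p\le\min\{\eta,1\}/33$. Then Algorithm 1 satisfies $\epsilon$-ranking DP with*
$$\epsilon=\min\{16\eta,\ \eta+\log3\}.$$

Neither the privacy loss nor the typical length $1/p$ of a tie depends on $m$. The reason is that deleting an item merges two steps of the walk. The sum of two heavy-tailed steps has the same probability mass function as one step, up to a bounded factor. This is the "one big jump" principle for subexponential distributions (Foss, Korshunov and Zachary, 2013). For small $\eta$ a bounded factor is not enough. The proof also shows that no output of $\mathcal Q$ can raise the probability of a jump at a given place above $O(\eta)$.

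### 3.2 Comparison to the Mallows Mechanism

**Theorem 2.** *For all $m\ge2$ and $\epsilon>0$,*
$$\frac1{45}\min\{e^{-\epsilon/2},me^{-\epsilon}\}\le R_m(\epsilon)\le79\min\{e^{-\epsilon/2},me^{-\epsilon}\}.$$

For $\epsilon\le2\log m$, the rate is attained by applying randomized response (Warner, 1965) to the random scores and sorting the results. Comparison with (1) shows that the Mallows mechanism is exponentially suboptimal in $\epsilon$. The exponent $\epsilon/2$ is the one known for releasing a single number under absolute loss (Geng and Viswanath, 2016).

## 4 The Exact Tradeoff for Long Rankings

We now fix $\epsilon>0$ and let $m$ grow. A true ranking $\phi$ and a synthetic ranking $\sigma$ are summarized by
$$\widehat\mu_{\phi,\sigma}=\text{the uniform distribution on the points }\big(\phi(i)/m,\ \sigma(i)/m\big),\quad i\in[m].$$
The weak limits of such measures are the probability measures on $[0,1]^2$ with uniform marginals. They are called copulas or *permutons* (Hoppen et al., 2013). We metrize weak convergence by the Wasserstein distance $W_1$.

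**Definition 2.** The set $\mathcal C_\epsilon$ consists of the permutons $\mu$ such that
$$\frac{\mu(I\times J)}{|I|}\le e^\epsilon\,\frac{\mu(I'\times J)}{|I'|}\tag{2}$$
for all intervals $I,I',J\subset[0,1]$ of positive length.

Condition (2) says that the second coordinate is an $\epsilon$-locally private release of the first. Rectangles are continuity sets of every permuton, so $\mathcal C_\epsilon$ is compact.

To reach all of $\mathcal C_\epsilon$ we must remove the loss in Theorem 1. That loss arises from summing over the ways to score an inserted item, so we replace the sum by a maximum. A similar optimization over inputs appears in the inverse sensitivity mechanism (Asi and Duchi, 2020).

Fix an integer $B$. Let $\mathcal X(\phi)$ be the set of $x\in[B]^m$ with $x_i\le x_j$ whenever $\phi(i)<\phi(j)$. Define the imbalance
$$\Delta(x)=\sum_{a=1}^B\Big|\#\{i:x_i=a\}-\frac mB\Big|.$$

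> **Algorithm 2: Best monotone scores**
>
> **Input:** a ranking $\phi$, a penalty $\lambda>0$, and a doubly stochastic $B\times B$ matrix $q$ with $q(b\mid a)\le e^\eta q(b\mid a')$ for all $a,a',b$.
>
> 1. For $y\in[B]^m$, define $f_\phi(y)=\max_{x\in\mathcal X(\phi)}e^{-\lambda\Delta(x)}\prod_{i=1}^mq(y_i\mid x_i)$.
> 2. Draw $Y$ with probability proportional to $f_\phi(Y)$.
>
> **Output:** $\mathrm{rk}(Y)$.

**Lemma 1.** *Algorithm 2 satisfies $(\eta+2\lambda)$-ranking DP for every $m$.*

**Theorem 3.** *Fix $\epsilon>0$.*

*(1) Let $\mathcal M_m$ output a ranking and satisfy $(\epsilon,\delta_m)$-ranking DP, where $\delta_m\to0$. If $\Phi$ is a uniformly random ranking, then $W_1(\widehat\mu_{\Phi,\mathcal M_m(\Phi)},\mathcal C_\epsilon)\to0$ in probability.*

*(2) For every $\mu\in\mathcal C_\epsilon$, there are $\epsilon$-ranking DP mechanisms $\mathcal M_m$ with*
$$\max_\phi\mathbb E\,W_1(\widehat\mu_{\phi,\mathcal M_m(\phi)},\mu)\to0.$$

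Thus all items can use the full budget $\epsilon$ at once, as if their ranks were unrelated numbers. Allowing a vanishing $\delta$ does not enlarge the set of limits.

**Corollary 1.** *Let $\ell$ be a bounded measurable function of a probability measure on $[0,1]^2$, continuous at every permuton. Over $\epsilon$-ranking DP mechanisms,*
$$\lim_{m\to\infty}\inf_{\mathcal M}\max_\phi\mathbb E\,\ell(\widehat\mu_{\phi,\mathcal M(\phi)})=\min_{\mu\in\mathcal C_\epsilon}\ell(\mu).$$
*In particular:*

*(1) $R_m(\epsilon)$ converges, and its limit is $1/2-\epsilon/8+O(\epsilon^2)$ as $\epsilon\to0$.*

*(2) For $0<\beta\le1/2$, consider the expected fraction of the true top $\lfloor\beta m\rfloor$ items that lie in the synthetic top $\lfloor\beta m\rfloor$. Its best worst-case value converges to*
$$\frac{\beta e^\epsilon}{1-\beta+\beta e^\epsilon}.$$

By part (1), the Mallows mechanism is also suboptimal under strong privacy. As $\epsilon\to0$, it retains $4/9$ of the attainable Kendall correlation. At $\beta=1/2$, part (2) equals the accuracy of randomized response with budget $\epsilon$. Applying randomized response directly to the top-set indicators permits only $\epsilon/2$ (Chen et al., 2026).

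## 5 Ranking Differential Privacy in Preference Estimation

### 5.1 Pairwise Preferences

Suppose that $n$ users hold independent rankings from an arbitrary distribution $P$. The targets are the pairwise margins
$$\theta_{ij}(P)=\mathbb E_{\Phi\sim P}\,\mathrm{sgn}\big(\Phi(i)-\Phi(j)\big),$$
which determine the majority relation and the Kemeny consensus.

In a *noninteractive protocol*, the users may share public randomness. Given that randomness, they independently apply $\epsilon$-ranking DP mechanisms, which may differ between users and have arbitrary outputs. Define
$$\mathcal E(n,m,\epsilon)=\inf\ \sup_P\ \max_{i\ne j}\ \mathbb E\big(\widehat\theta_{ij}-\theta_{ij}(P)\big)^2,$$
where the infimum is over such protocols and all estimators.

The margins cannot simply be read off Mallows outputs. For $m=3$ and $z=e^{-\epsilon/2}$, that mechanism multiplies the expected sign of an adjacent pair by $(1-z)/(1+z)$. For the outer pair, the multiplier is larger by the factor $(1+3z+z^2)/(1+z+z^2)$. Suppose slightly more than half of the users order the items $1,2,3$ and the rest order them $2,3,1$. The majority on $\{1,2\}$ is then reversed. So the sign preservation in Theorem 1(1) of Xu, Sun and Cheng (2023) requires a restriction on $P$, and we do not use it.

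### 5.2 Differentially Private Pairwise Preferences

Put
$$V(m,\epsilon)=\frac{\log^2(2+m\epsilon^2)}{\epsilon^4+\epsilon^2/m}.$$

**Lemma 2.** *For $0<\epsilon\le1$, there is an $\epsilon$-ranking DP mechanism that outputs a matrix $Z$ such that, for every $\phi$ and all $i\ne j$,*
$$\mathbb EZ_{ij}=\mathrm{sgn}(\phi(i)-\phi(j)),\qquad\mathbb EZ_{ij}^2\le C\,V(m,\epsilon).$$

Distant pairs are compared through Algorithm 1 and a Fourier factorization of the sign function. The logarithmic cost of this factorization is classical; see Ghazi et al. (2024) for its use under local DP. Nearby pairs are compared through successor pointers, which change in only a few places when an item moves (Cormode, Muthukrishnan and Sahinalp, 2001).

### 5.3 The Minimax Rate

The lower bound must cover mechanisms that correlate the items arbitrarily. The next lemma limits what any one output can reveal about many pairs. Let $h_L(x)=\sum_{l=1}^L\sin(2\pi lx)$.

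**Lemma 3.** *Let $U$ be a random vector in $[0,1]^m$. Suppose that the conditional density of each coordinate, given the others, lies in $[1-\kappa,1+\kappa]$. Then, for every $L\ge1$,*
$$\sum_{j=2}^m\big(\mathbb E\,h_L(U_1-U_j)\big)^2\le\kappa^2\big(\sqrt L+\kappa\sqrt m\big)^2.$$

**Theorem 4.** *For all $n\ge1$, $m\ge2$ and $0<\epsilon\le1$,*
$$\mathcal E(n,m,\epsilon)\asymp\min\Big\{1,\ \frac{\log^2(2+m\epsilon^2)}{n(\epsilon^4+\epsilon^2/m)}\Big\}.$$
*If each user's mechanism may depend on the reports of earlier users, the lower bound holds with the numerator replaced by 1.*

For $\epsilon\le m^{-1/2}$ the rate is $m/(n\epsilon^2)$, and it is optimal to privatize the comparisons on a random matching. For larger $\epsilon$ the dependence on $m$ is only logarithmic, and the dependence on $\epsilon$ becomes $\epsilon^{-4}$. The same power arises for covariances when coordinates must be privatized separately (Amorino and Gloter, 2023). Here it is forced for all mechanisms.

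If the whole ranking is protected by local DP, the rate is $\min\{1,m^2/(n\epsilon^2)\}$, as shown after the proof of Theorem 4. The theorem therefore measures exactly what is gained by protecting one item at a time.

## 6 Summary

Ranking DP costs essentially as much as ordinary DP on item scores. This principle gives the minimax Kendall error for all list lengths and budgets, the exact tradeoff for long lists, and the minimax rate for pairwise preferences. The finite-sample constants are not optimized, and we make no claim of a numerical advantage on short lists. We have not determined the rate in Theorem 4 for $\epsilon>1$, or how much of its logarithmic factor interaction can remove.

---

## Supplementary Materials

**Proof of Theorem 1.** For $h\le g/2$ we have $\nu(g-h)\le16\nu(g)$. Hence
$$\nu*\nu(g)\le2\sum_{h\le g/2}\nu(h)\nu(g-h)\le32\nu(g),$$
and by induction $\nu^{*j}\le32^{j-1}\nu$. Put $t=p/(1-p)$, so that $32t\le\min\{\eta,1\}$. Define
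$$\rho(g)=\frac{\nu_p*\nu_p(g)}{(1-p)\,\nu_p(g)}.$$
Then $\rho(0)=1$, and $\rho(g)=2+t\,(\nu*\nu)(g)/\nu(g)\in[2,3]$ for $g\ge1$.

Fix an item $k$, an order of the other items, and an output event $A$. Let $\phi_r$ be the ranking obtained by inserting $k$ at rank $r$. Let $a_r$ be the probability that Algorithm 1 gives an output in $A$ on input $\phi_r$. It suffices to bound $a_r/a_{r'}$ for all $r,r'$. Define
$$F(x_{-k})=\inf_{x_k}\mathbb P(\mathcal Q(x)\in A).$$
Privacy of $\mathcal Q$ gives $F(x_{-k})\le\mathbb P(\mathcal Q(x)\in A)\le e^\eta F(x_{-k})$. It also shows that changing one coordinate changes $F$ by a factor of at most $e^\eta$. If $F$ vanishes anywhere, then every $a_r$ is zero. So assume $F>0$.

List the scores of the other items in their fixed order, and let $\gamma_1,\dots,\gamma_{m-1}$ be the increments, starting from 0. Let $\mathbb P_0$ be the law under which these increments are independent with distribution $\nu_p$.

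On input $\phi_m$, the increments have law $\mathbb P_0$. On input $\phi_r$ with $r<m$, the only difference is that $\gamma_r=G_r+G_{r+1}$. Their law then has density $(1-p)\rho(\gamma_r)$ with respect to $\mathbb P_0$.

Let $\mathbb P_F$ have density $F/\mathbb E_0F$ with respect to $\mathbb P_0$. We obtain
$$w_r\le\frac{a_r}{(1-p)\,\mathbb E_0F}\le e^\eta w_r,\tag{3}$$
where $w_m=1+t$ and, for $r<m$,
$$1\le w_r=\mathbb E_F\,\rho(\gamma_r)\le1+2\,\mathbb P_F(\gamma_r\ne0).$$
All $w_r$ lie in $[1,3]$, which proves the bound $\eta+\log3$.

We next show that
$$\mathbb P_F(\gamma_r\ne0)\le e^2\eta.\tag{4}$$
Let $s=\lceil1/\eta\rceil$, so that $(s-1)\eta<1$. If $m-1<s$, then $F$ varies by a factor of at most $e$ over its whole domain. In that case $\mathbb P_F(\gamma_r\ne0)\le ep$, and (4) holds.

Otherwise, choose a window of $s$ consecutive indices in $[m-1]$ that contains $r$. Condition on the increments outside the window and on the sum $g$ of those inside it. This fixes all but $s-1$ scores, so $F$ varies by a factor of at most $e$ on the conditioning event. The conditional probability of $\{\gamma_r\neq0\}$ under $\mathbb P_F$ is thus at most $e$ times its value under $\mathbb P_0$.

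That value is zero if $g=0$. If $g\ge1$, exchangeability shows that it is the expected number of nonzero increments in the window, divided by $s$. This equals
$$\frac1s\,\frac{\sum_{j\ge1}j\binom sjt^j\nu^{*j}(g)}{\sum_{j\ge1}\binom sjt^j\nu^{*j}(g)}
\le\frac1s\sum_{j\ge1}\binom{s-1}{j-1}(32t)^{j-1}
=\frac{(1+32t)^{s-1}}s\le e\eta.$$
The first inequality keeps only the term $j=1$ in the denominator. This proves (4).

Hence $1\le w_r\le1+15\eta$ for all $r$, and (3) gives $a_r/a_{r'}\le e^{16\eta}$. ∎

**Proof of Theorem 2.**

*Upper bound when $e^{\epsilon/2}\le m$.* If $\epsilon<1+\log3$, the claimed bound exceeds 1. Otherwise set
$$\eta=\epsilon-\log3\ge1,\qquad B=\lceil e^{\epsilon/2}\rceil\le m,\qquad p=\frac{B}{33m},\qquad\omega=\frac{B+1}{e^\eta+B}.$$
Let $\mathcal Q$ treat the items independently. It reports $\min\{X_i,B\}$ with probability $1-\omega$, and a uniform element of $\{0,\dots,B\}$ with probability $\omega$. This mechanism is $\eta$-DP. By Theorem 1, ranking the reports satisfies $\epsilon$-ranking DP.

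A pair can be misordered only if its scores are tied, or $S_m>B$, or one of its two reports was replaced. The expected fraction of tied pairs is
$$\binom m2^{-1}\sum_{d=1}^{m-1}(m-d)(1-p)^d\le\frac2{mp}=\frac{66}B.$$
The mean and variance of $S_m$ are at most $2B/33$, so Chebyshev's inequality gives $\mathbb P(S_m>B)\le1/B$. Finally, $2\omega\le6(B+1)e^{-\epsilon}\le12e^{-\epsilon/2}$. The three terms add up to at most $79e^{-\epsilon/2}$.

*Upper bound when $e^{\epsilon/2}\ge m$.* Let $d(\phi,\sigma)$ be the least number of moves that turn $\phi$ into $\sigma$. Use the exponential mechanism (McSherry and Talwar, 2007) with weights $e^{-\epsilon d(\phi,\sigma)}$. Its normalizing constant is at least 1. By relabeling the items, the constant does not depend on $\phi$, so the mechanism satisfies $\epsilon$-ranking DP.

A ranking at distance $j$ from $\phi$ is determined by a set of $j$ items and their new ranks. There are therefore at most $m^{2j}/j!$ such rankings. With $z=m^2e^{-\epsilon}\le1$, this gives $\mathbb E\,d\le\sum_jjz^j/j!\le ez$. One move changes at most a fraction $2/m$ of the pairs, so the error is at most $2e\,me^{-\epsilon}$.

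*Lower bound.* Let $\Phi$ be uniform, let $\sigma=\mathcal M(\Phi)$, and again put $z=m^2e^{-\epsilon}$. Fix $k$, and condition on $\sigma$ and on the order of the other items in $\Phi$. By Bayes' rule and privacy, the $m$ conditional probabilities for $\Phi(k)$ are within a factor $e^\epsilon$ of one another. Let $w$ be the smallest of them, and let $D$ be the conditional mean of $|\Phi(k)-\sigma(k)|$. Then
$$D\ge w\lfloor m^2/4\rfloor\ge2wm^2/9.$$
By Markov's inequality, the at most $4D+1$ ranks within distance $2D$ of $\sigma(k)$ carry probability at least $1/2$. So $(4D+1)e^\epsilon w\ge1/2$.

Combining the two bounds gives $D(4D+1)\ge z/9$, and hence $D\ge\min\{\sqrt z,z\}/45$.

The number of discordant pairs that contain $k$ is at least $|\Phi(k)-\sigma(k)|$ (Diaconis and Graham, 1977). Summing over $k$ gives $\mathbb EK(\Phi,\sigma)\ge\min\{\sqrt z,z\}/(45m)$, as claimed. ∎

**Proof of Lemma 1.** Let $\phi'$ be obtained from $\phi$ by moving item $k$, and let $x$ attain the maximum in $f_\phi(y)$. Replace $x_k$ by the score of an item adjacent to $k$ in $\phi'$. The new vector lies in $\mathcal X(\phi')$. Its imbalance has changed by at most 2, and one factor of the product has changed by a ratio of at most $e^\eta$. Hence $f_{\phi'}(y)\ge e^{-\eta-2\lambda}f_\phi(y)$. Relabeling the items shows that $\sum_yf_\phi(y)$ does not depend on $\phi$, which completes the proof. ∎

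**Proof of Theorem 3.**

*Part (1).* Write $\Phi=\mathrm{rk}(U)$, where $U_1,\dots,U_m$ are independent and uniform on $[0,1]$. Let $\sigma=\mathcal M_m(\Phi)$ and $\widehat\mu=\widehat\mu_{\Phi,\sigma}$. For $i\ge0$, let $\mathcal F_i$ be generated by $\sigma,U_1,\dots,U_i$. Fix intervals $I,I',J$, and put
$$\xi_i=\frac{\mathbf 1\{U_i\in I\}}{|I|}-e^\epsilon\,\frac{\mathbf 1\{U_i\in I'\}}{|I'|},\qquad b_i=\mathbb E[\xi_i\mid\mathcal F_{i-1}].$$
Changing $U_i$ moves only item $i$. For $A\in\mathcal F_{i-1}$, conditioning on $U_{-i}$ and applying privacy therefore gives
$$\mathbb E[\xi_i\mathbf 1_A]=\mathbb P(A\mid U_i\in I)-e^\epsilon\,\mathbb P(A\mid U_i\in I')\le\delta_m.$$
Taking $A=\{b_i>0\}$ shows that $\mathbb E\,b_i^+\le\delta_m$.

The indicators $a_i=\mathbf 1\{\sigma(i)/m\in J\}$ are $\mathcal F_0$-measurable. Hence $a_i(\xi_i-b_i)$ are bounded martingale differences, and
$$\mathbb E\Big(\frac1m\sum_ia_i\xi_i\Big)^+\le\delta_m+O(m^{-1/2}).$$
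By the Glivenko–Cantelli theorem, $\max_i|U_i-\Phi(i)/m|\to0$ in probability. Replacing $U_i$ by $\Phi(i)/m$ in $\xi_i$ thus changes only $o_p(m)$ terms. It follows that
$$\Big(\frac{\widehat\mu(I\times J)}{|I|}-e^\epsilon\,\frac{\widehat\mu(I'\times J)}{|I'|}\Big)^+\to0\quad\text{in probability}.$$

The space of probability measures on $[0,1]^2$ is compact. Any subsequential limit in distribution of $\widehat\mu$ almost surely has uniform marginals, so rectangles are continuity sets for it. Almost surely, it then satisfies (2) for all intervals with rational endpoints, and hence for all intervals. Every such limit is supported on $\mathcal C_\epsilon$, which proves (1).

*Part (2).* We first analyze Algorithm 2 with $B$, $q$ and $\lambda$ fixed. All bounds below are uniform in $\phi$. Let $I_a=((a-1)/B,a/B]$ and
$$H_{ab}(y)=\#\{i:\phi(i)/m\in I_a,\ y_i=b\}.$$
The vector $x_i^*=\lceil B\phi(i)/m\rceil$ lies in $\mathcal X(\phi)$ and has $\Delta(x^*)\le B$. So $\sum_yf_\phi(y)\ge e^{-\lambda B}$. Bounding the maximum by a sum, we get, for any set $E$,
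$$\mathbb P(Y\in E)\le e^{\lambda B}\sum_{x\in\mathcal X(\phi)}e^{-\lambda\Delta(x)}\,q^{\otimes m}(E\mid x).\tag{5}$$
A vector in $\mathcal X(\phi)$ is determined by its $B$ level counts, so the sum has at most $(m+1)^B$ terms.

Fix $s>0$, and let $E$ be the set of $y$ with $|H_{ab}(y)-mq(b\mid a)/B|>2Bsm$ for some $a,b$. There are two kinds of terms in (5).

- If $\Delta(x)>sm$, the term is at most $e^{-\lambda sm}$.
- If $\Delta(x)\le sm$, each boundary between levels of $x$ lies within $sm+B$ ranks of the corresponding boundary of $x^*$. So $x$ and $x^*$ differ in at most $Bsm+B^2$ coordinates. Under $q^{\otimes m}(\cdot\mid x)$, the count $H_{ab}$ is then a sum of independent indicators with mean within $Bsm+O(1)$ of $mq(b\mid a)/B$. By Hoeffding's inequality, the term is exponentially small in $m$.

Hence $H_{ab}(Y)/m\to q(b\mid a)/B$ in probability.

Because $q$ is doubly stochastic, each value $b$ occurs $m/B+o_p(m)$ times in $Y$. So $\sigma=\mathrm{rk}(Y)$ satisfies $\sigma(i)/m\in I_{Y_i}$ for all but $o_p(m)$ items. Therefore
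$$\widehat\mu_{\phi,\sigma}(I_a\times I_b)\to q(b\mid a)/B\quad\text{in probability}.\tag{6}$$

Given $\mu\in\mathcal C_\epsilon$, take
$$q(b\mid a)=(B-1)\,\mu(I_a\times I_b)+B^{-2}.$$
This matrix is doubly stochastic. By (2) and the added constant, it satisfies the ratio condition of Algorithm 2 with some $\eta<\epsilon$. With $\lambda=(\epsilon-\eta)/2$, Lemma 1 gives $\epsilon$-ranking DP.

The cells $I_a\times I_b$ have diameter $\sqrt2/B$. The limiting masses in (6) are within total variation $1/B$ of the cell masses of $\mu$. Hence
$$\limsup_{m\to\infty}\ \max_\phi\mathbb E\,W_1(\widehat\mu_{\phi,\sigma},\mu)\le C/B.$$
Letting $B$ tend to infinity slowly enough with $m$ proves (2). ∎

**Proof of Corollary 1.** Theorem 3(2) gives the upper bound on the limit. For the lower bound, replace the maximum over $\phi$ by the uniform average. Theorem 3(1), the compactness of $\mathcal C_\epsilon$ and the continuity of $\ell$ give $\ell(\widehat\mu)\ge\min_{\mathcal C_\epsilon}\ell-o_p(1)$. Since $\ell$ is bounded, the same holds in expectation.

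For (1), let $\ell(\mu)$ be the probability that two independent points from $\mu$ are discordant. It is continuous at every permuton, and $K(\phi,\sigma)=\frac m{m-1}\ell(\widehat\mu_{\phi,\sigma})$.

By (2), each $\mu\in\mathcal C_\epsilon$ has a density $1+g$ with $|g|\le e^\epsilon-1$. For almost every $v$, the essential oscillation of $g(\cdot,v)$ is also at most $e^\epsilon-1$. Expanding the product of two densities gives
$$1-2\ell(\mu)=2\iint(2u-1)(2v-1)\,g(u,v)\,du\,dv+O(\epsilon^2).$$
We have $|\int(2u-1)g(u,v)\,du|\le(e^\epsilon-1)/4$ and $\int|2v-1|\,dv=1/2$. So the right side is at most $\epsilon/4+O(\epsilon^2)$. The choice $g=\tanh(\epsilon/2)\,\mathrm{sgn}((2u-1)(2v-1))$ satisfies (2) and attains this value.

For (2), put $x=\mu([0,\beta]^2)/\beta$. Condition (2) and the uniform marginals give $x\le e^\epsilon\beta(1-x)/(1-\beta)$, which rearranges to the stated bound. For attainment, take the permuton with this extreme value of $x$ whose density is constant on the four blocks cut at $\beta$. For $v\le\beta$, its two density values have ratio $e^\epsilon$. For $v>\beta$, they have ratio $(1-2\beta+\beta e^\epsilon)/(1-\beta)$, which lies in $[1,e^\epsilon]$ because $\beta\le1/2$. So this permuton belongs to $\mathcal C_\epsilon$. ∎

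**Proof of Lemma 2.** Write $s_{ij}=\mathrm{sgn}(\phi(i)-\phi(j))$ and $d_{ij}=|\phi(i)-\phi(j)|$. We use up to three independent components, each of which satisfies $(\epsilon/3)$-ranking DP.

*(a) A random matching.* For a function $v:[m-1]\to\mathbb R$, put
$$\|v\|=\max_d|v(d)|+m\max_{d\le m-2}|v(d+1)-v(d)|,$$
where an empty maximum is zero. Draw a uniform matching with $\lfloor m/2\rfloor$ pairs. For each matched pair $i<j$, release $s_{ij}v(d_{ij})+\mathrm{Lap}(6\|v\|/\epsilon)$.

Suppose item $k$ moves. At most one matched pair contains $k$. For every other pair, $s_{ij}$ is unchanged and $d_{ij}$ changes by at most 1. The $\ell_1$-sensitivity is therefore at most $2\|v\|$, which gives the required privacy.

Divide each released value by the probability that a given pair is matched, which is at least $1/m$. Assign zero to unmatched pairs, and extend antisymmetrically. The resulting matrix satisfies
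$$\mathbb EZ^{\rm a}_{ij}=s_{ij}\,v(d_{ij}),\qquad\mathbb E(Z^{\rm a}_{ij})^2\le Cm\|v\|^2/\epsilon^2.\tag{7}$$

If $m\epsilon^2\le1$, the choice $v\equiv1$ proves the lemma. From now on, assume $m\epsilon^2>1$ and set $p=1/\lceil1600/\epsilon^2\rceil$.

*(b) Nearby pairs.* Give the items independent uniform colors $c_i\in[1/p]$. Draw independent uniform signs $e_{ij}$ for $i\in[m]$ and $0\le j\le m$. Let $\mathrm{nx}(i)$ be the first item after $i$ in $\phi$ with the same color, or 0 if there is none. Release the colors, the signs, and
$$b_i=e_{i,\mathrm{nx}(i)}+\mathrm{Lap}(18/\epsilon),\qquad i\in[m].$$
Moving $k$ changes $\mathrm{nx}$ only at $k$ and at its old and new predecessors of the same color. So the sensitivity is at most 6, which gives the required privacy.

Put $N_{ij}=\frac{1-p}p\,\mathbf 1\{c_i=c_j\}\,e_{ij}b_i$ and $Z^{\rm b}_{ij}=N_{ji}-N_{ij}$. Given the colors, $e_{ij}b_i$ has mean $\mathbf 1\{\mathrm{nx}(i)=j\}$. The event $\mathrm{nx}(i)=j$ has probability $p(1-p)^{d_{ij}-1}$ if $\phi(j)>\phi(i)$, and probability zero otherwise. Hence
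$$\mathbb EZ^{\rm b}_{ij}=s_{ij}(1-p)^{d_{ij}},\qquad\mathbb E(Z^{\rm b}_{ij})^2\le\frac C{p\epsilon^2}\le\frac{C}{\epsilon^4}.\tag{8}$$

*(c) Distant pairs.* Let $T=\lceil(2+m\epsilon^2)^3\rceil$. Let $\chi$ be the odd, $2T$-periodic function on $\mathbb Z$ that equals 1 on $\{1,\dots,T-1\}$. Its discrete sine expansion is
$$\chi(g)=\sum_{1\le l<T,\ l\text{ odd}}a_l\sin\frac{\pi lg}T,\qquad0<a_l=\frac2T\cot\frac{\pi l}{2T}\le\frac4{\pi l}.$$
So $\Lambda=\sum_la_l\le C\log T$.

Set $\eta=\epsilon/48$. The mechanism $\mathcal Q$ draws a single index $l$ with probability $a_l/\Lambda$. For each item $i$, it releases the complex number $Y_i$ obtained by adding independent $\mathrm{Lap}(4/\eta)$ noise to the real and imaginary parts of $\exp(\sqrt{-1}\,\pi lX_i/T)$. This mechanism is $\eta$-DP, and $p\le\eta/33$. By Theorem 1, running it inside Algorithm 1 satisfies $(\epsilon/3)$-ranking DP.

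Put $Z^{\rm c}_{ij}=\Lambda\,\mathrm{Im}(Y_i\overline{Y_j})$. Given $X$, its mean is $\chi(X_i-X_j)$. The difference $X_i-X_j$ has the law of $s_{ij}S_{d_{ij}}$. Hence
$$\mathbb EZ^{\rm c}_{ij}=s_{ij}\,\mathbb E\chi(S_{d_{ij}}),\qquad\mathbb E(Z^{\rm c}_{ij})^2\le C\Lambda^2/\epsilon^4.\tag{9}$$

*(d) Removing the bias.* Apply component (a) with
$$v(d)=1-(1-p)^d-\mathbb E\chi(S_d)=\mathbb E\,r(S_d),\qquad r(g)=\mathbf 1\{g>0\}-\chi(g).$$
By (7)–(9), the matrix $Z=Z^{\rm a}+Z^{\rm b}+Z^{\rm c}$ has $\mathbb EZ_{ij}=s_{ij}$.

On $\mathbb N_0$, the function $r$ takes values in $[0,2]$ and vanishes below $T$. Markov's inequality gives
$$|v(d)|\le\frac{4mp}T,\qquad|v(d+1)-v(d)|\le2\,\mathbb P(G_{d+1}\ne0,\ S_{d+1}\ge T)\le\frac{2p(2mp+2)}T.$$
Therefore $\|v\|\le4mp(mp+2)/T\le4/(2+m\epsilon^2)$, and the second moment in (7) is at most $C/\epsilon^4$. Altogether,
$$\mathbb EZ_{ij}^2\le C\log^2(2+m\epsilon^2)/\epsilon^4.$$
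This is at most $CV(m,\epsilon)$ because $m\epsilon^2>1$. ∎

**Proof of Lemma 3.** Let $\psi(u)=(e^{2\pi\sqrt{-1}\,lu})_{l=1}^L\in\mathbb C^L$. Then $\|\psi(u)\|_2^2=L$ and $h_L(u-v)=\mathrm{Im}\langle\psi(u),\psi(v)\rangle$. Bessel's inequality, applied to the conditional density minus 1, gives
$$\big\|\mathbb E[\psi(U_i)\mid U_{-i}]\big\|_2\le\kappa\quad\text{for every }i.\tag{10}$$

Let $(a_2,\dots,a_m)$ be a real unit vector, and put $W=\sum_{j\ge2}a_j\psi(U_j)$. Since $W$ is a function of $U_{-1}$, (10) gives
$$\sum_{j\ge2}a_j\,\mathbb E\,h_L(U_1-U_j)=\mathrm{Im}\,\mathbb E\langle\psi(U_1),W\rangle\le\kappa\,\mathbb E\|W\|_2.$$

Let $b_j=\mathbb E[\psi(U_j)\mid U_2,\dots,U_{j-1}]$. By (10) and Jensen's inequality, $\|b_j\|_2\le\kappa$. The martingale differences $\psi(U_j)-b_j$ are orthogonal and have second moments at most $L$. Hence
$$\mathbb E\|W\|_2\le\sqrt L+\kappa\sum_j|a_j|\le\sqrt L+\kappa\sqrt m.$$
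Taking the supremum over $a$ proves the lemma. ∎

**Proof of Theorem 4.** Write $V=V(m,\epsilon)$. For the upper bound, average the $n$ matrices from Lemma 2, or use the estimate 0 if $V>n$.

*The alternatives.* Take $L=\lceil m\epsilon^2\rceil$, and put
$$h=h_L,\qquad H=\sum_{l=1}^L\frac1l,\qquad A=\int_0^1|h(x)|\,dx.$$
We have $\int_0^1(1-2x)h(x)\,dx=H/\pi$ and $|h(x)|\le\min\{L,1/|\sin\pi x|\}$. Together with $H\ge\log(L+1)$, these give
$$\frac H\pi\le A\le1+\log L\le2H,\qquad H\ge\tfrac12\log(2+m\epsilon^2).\tag{11}$$

For $0<\alpha\le1$, the functions $g_\pm=(|h|\pm\alpha h)/A$ are nonnegative, 1-periodic, and integrate to 1 over a period. For $j\ge2$, let $P_j^\pm$ be the law of $\mathrm{rk}(U)$ when $U$ has density $g_\pm(u_1-u_j)$ on $[0,1]^m$.

Given that $U_1-U_j$ equals $x$ modulo 1, the event $U_1>U_j$ has probability $1-x$. Since $|h|$ is symmetric about $1/2$,
$$\theta_{1j}(P_j^\pm)=\int_0^1(1-2x)\,g_\pm(x)\,dx=\pm\frac{\alpha H}{\pi A}.$$
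By (11), these two values differ by at least $\alpha/\pi$.

*One report.* Let $\mathcal M$ satisfy $\epsilon$-ranking DP, and let $M_0$ be its output law on a uniform ranking. Let $F_y(u)$ be the density at $y$ of the law of $\mathcal M(\mathrm{rk}(u))$ with respect to $M_0$.

There are only finitely many rankings. So for $M_0$-almost every $y$, the function $F_y$ is a probability density on $[0,1]^m$ that changes by a factor of at most $e^\epsilon$ when one coordinate changes. Lemma 3 applies to it with $\kappa=e^\epsilon-1\le2\epsilon$. Writing $c_j(y)=\int F_y(u)\,h(u_1-u_j)\,du$, we get
$$\frac1{m-1}\sum_{j\ge2}c_j(y)^2\le C\Big(\frac{\epsilon^2L}m+\epsilon^4\Big)\le C\Big(\frac{\epsilon^2}m+\epsilon^4\Big).\tag{12}$$

Under $P_j^\pm$, the report has density $f_j^\pm(y)=\int F_y(u)\,g_\pm(u_1-u_j)\,du$ with respect to $M_0$. Integrating over $u_1$ first shows that $f_j^\pm\ge e^{-\epsilon}$. Also $f_j^+-f_j^-=2\alpha c_j/A$. The Kullback–Leibler divergence is at most the $\chi^2$ divergence, so
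$$\mathrm{KL}(\mathcal MP_j^+\,\|\,\mathcal MP_j^-)\le\frac{4e\alpha^2}{A^2}\int c_j^2\,dM_0.$$
By (11) and (12), the average of the right side over $j$ is at most $C\alpha^2/V$.

*All reports.* Given the public randomness, the divergences add over users. Averaging over that randomness and over $j$, we find an index $j$ for which the two transcript laws have divergence at most $C_1n\alpha^2/V$, where $C_1$ is an absolute constant.

Choose $\alpha^2=\min\{1,V/(2C_1n)\}$. By Pinsker's inequality, the transcript laws are then within total variation $1/2$. Under one of $P_j^\pm$, any estimator therefore misses $\theta_{1j}$ by at least $\alpha/(2\pi)$ with probability at least $1/4$. This gives $\mathcal E(n,m,\epsilon)\ge c\min\{1,V/n\}$.

*Sequential interaction.* Compare the uniform law $P_0$ with the law $P_j$ induced by the density $1+\alpha\sin2\pi(u_1-u_j)$. Their margins $\theta_{1j}$ differ by $\alpha/\pi$. The one-report calculation with $L=1$ shows that, for every $\epsilon$-ranking DP mechanism,
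$$\frac1{m-1}\sum_{j\ge2}\mathrm{KL}(\mathcal MP_0\,\|\,\mathcal MP_j)\le C\alpha^2(\epsilon^4+\epsilon^2/m).$$
In the chain rule for the transcript divergence, the earlier reports are averaged under $P_0$, which does not depend on $j$. The average transcript divergence is thus at most $n$ times this bound. The same testing argument completes the proof. ∎

**Remark (protecting the whole ranking).** If all pairs of rankings are neighbors, then $|F_y-1|\le\kappa$ everywhere. The functions $\sin2\pi(u_i-u_j)$, $i<j$, are orthogonal. By Bessel's inequality, the squares of their integrals against $F_y$ sum to at most $\kappa^2$. Averaging the last argument over all pairs gives the lower bound $c\min\{1,m^2/(n\epsilon^2)\}$. It is attained when each user applies randomized response to one uniformly chosen pair.
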